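# Extracting an embedded totally unimodular or network matrix is fixed-parameter tractable

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network matrix, Total unimodularity, Regular matroid, Branch-width, Fixed-parameter algorithm

**Abstract.** We consider the problem of removing at most $k$ rows and columns from a rational matrix so that the rest is totally unimodular, or is a network matrix in the sense of Tutte. Both versions are solved exactly by a deterministic algorithm whose running time is $f(k)$ times a polynomial of fixed degree. The function $f$ is computable but very large. The removal may be restricted to rows or to columns. The algorithm rests on a structure theorem: in a $\{-1,0,+1\}$-matrix, the union of all minimal solutions of size at most $k$ has relative branch-width bounded in terms of $k$.

## 1. Introduction

Linear and integer programs become easier when most of the constraint matrix has network structure, but that structure must first be found. Figueiredo, Labbé and de Souza [7] gave a branch-and-cut algorithm for one version of this task. They look for a largest set of rows in which, after changing the signs of some rows, each column has at most one $+1$ and at most one $-1$, and no other non-zero entry. This is a balanced subgraph problem in a signed graph [12]. Gutin et al. [13] solved it in time $3^k$ times a polynomial, where $k$ rows are discarded.

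These reflected networks are a small subclass of the matrices that give network flow problems or integral polyhedra. Here, a *network matrix* is a matrix whose rows are indexed by the arcs of a directed tree and whose columns are signed incidence vectors of paths in the tree. Reflected networks arise when the tree is a star. Every network matrix is *totally unimodular* (TU), that is, all its subdeterminants lie in $\{-1,0,+1\}$.

Fix one of these two larger classes. A *line* of a matrix $A$ is a row or a column. A *solution* is a set $Y$ of lines whose removal leaves a matrix $A-Y$ in the class.

Both classes can be recognized in polynomial time [20,21], while finding a smallest solution is NP-hard [3]. Van der Hulst and Walter [14] give an algorithm for growing inclusion-wise maximal graphic submatrices. Small solutions are exploited in integer programming in [1,2]. To our knowledge, the best previous method for finding a solution of size $k$ among $n$ lines was enumeration, in time $n^{k+O(1)}$. Direct branching fails because minimal non-TU matrices can be arbitrarily large. We prove the following.

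**Theorem 1.1.** *For each of the two classes there is a deterministic algorithm that, given a rational matrix $A$, positive integer costs on its lines and an integer $k$, finds a cheapest solution or reports that every solution costs more than $k$. It runs in time $f(k)L^{O(1)}$, where $L$ is the input size and $f$ is computable.*

A line of cost $k+1$ cannot be removed, so the row version and the column version are included.

**Corollary 1.2.** *The integer program $\max\{c^Tx: Ax\le b,\ x\in\mathbb Z^n\}$ with integral data is fixed-parameter tractable in the least number of columns whose removal makes $A$ TU. These columns need not be given.*

Some notation is needed to state the underlying structure theorem. Let $A$ be a $\{-1,0,+1\}$-matrix with rows $R$, columns $C$ and lines $E=R\cup C$. Write $A[Z]$ for the submatrix on the lines $Z$. For disjoint $X,X'\subseteq E$ put

$$\rho(X,X')=\operatorname{rank}A[X\cap R,X'\cap C]+\operatorname{rank}A[X'\cap R,X\cap C],$$

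with ranks over $GF(3)$, and put $\lambda(X)=\rho(X,E\setminus X)$. For $U\subseteq E$, the function

$$\kappa_U(X)=\min\{\lambda(Z):Z\cap U=X\}$$

is symmetric and submodular on $U$. Its *branch-width* $w_A(U)$ is the least $w$ for which some subcubic tree with leaf set $U$ has $\kappa_U(X)\le w$ for every set $X$ of leaves cut off by an edge. We call $w_A(E)$ the branch-width of $A$. Let $U_k(A)$ be the union of all inclusion-minimal solutions of size at most $k$.

**Theorem 1.3.** *For each of the two classes there is a computable function $\theta$ such that $w_A(U_k(A))<\theta(k)$ for every $\{-1,0,+1\}$-matrix $A$. In particular, if $A$ has no solution of size at most $k$ but all its proper submatrices do, then $A$ has branch-width less than $\theta(k+1)$.*

For $k=0$, the minimal non-TU matrices were described by Truemper [22, Chapter 12]. Theorem 1.3 is modelled on the treewidth reduction theorem of Marx et al. [16] for separators in graphs.

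Section 2 translates the problem into matroid terms. Section 3 treats solutions of size one, and Section 4 extends the result to size $k$. The algorithm is given in Section 5, and Section 6 lists some open questions.

## 2. Matrices, matroids and tangles

### 2.1. Ternary matroids

All matroids are given by vectors over $GF(3)$. Standard facts quoted without a reference are in [18]. Let $M(A)$ be the matroid of $[I\ A]$ on $E$. Removing a row is a contraction and removing a column is a deletion. For $M=M(A)$ we write $M-Y=M(A-Y)$.

By unique representability over $GF(3)$, the matrix $A$ is TU if and only if $M(A)$ is regular. It is a network matrix if and only if $M(A)$ is graphic. Let $\mathcal C$ be the class of regular matroids or that of graphic matroids. It is closed under minors, direct sums and 2-sums. By Tutte's theorems, a matroid outside $\mathcal C$ has a minor outside $\mathcal C$ with at most 10 elements.

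Write $\langle X\rangle$ for linear span. The *guts* of $X$ is $\langle X\rangle\cap\langle E\setminus X\rangle$, and its dimension is $\lambda(X)$. The function $\lambda$ is invariant under duality and does not increase in minors. We use the submodularity of matrix rank and the Bixby–Coullard inequality:

$$\rho(X\cap Z,X'\cup Z')+\rho(X\cup Z,X'\cap Z')\le\rho(X,X')+\rho(Z,Z'),\tag{1}$$

$$\lambda(X\cap Z)+\lambda(X\cup Z\cup z)\le\lambda_{M\backslash z}(X)+\lambda_{M/z}(Z)+1.\tag{2}$$

We also use *Tutte's linking theorem*: for $X\subseteq Z\subseteq E$, some minor on $X\cup(E\setminus Z)$ gives $X$ the connectivity $\min\{\lambda(W):X\subseteq W\subseteq Z\}$.

The matroid $R_{12}$ is the 3-sum of $M(K_5\backslash e)$ and $M^*(K_{3,3})$ along the triangle of $K_5$ that is vertex-disjoint from $e$. Let $X_g$ and $X_c$ be its two *halves*, the six elements from the first and from the second summand. Then $\lambda(X_g)=2$. Moreover $R_{12}$ is isomorphic to its dual by a map that exchanges the halves.

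**Theorem 2.1** (Seymour [21]; see also [22, Sections 10.4 and 11.3]). *A 3-connected regular matroid is graphic, cographic or $R_{10}$, or has an $R_{12}$-minor. For every $R_{12}$-minor of a regular matroid, there is a set $P$ with $\lambda(P)=2$ that contains one half and avoids the other.*

**Remark 2.2.** Let $z$ lie in a half $X$. The following hold in both $R_{12}\backslash z$ and $R_{12}/z$.

(a) The set $X\setminus z$ is not a union of three sets with $\lambda\le1$.

(b) Deletions and contractions in $X\setminus z$ can shrink it to a triangle, and also to a triad, keeping $\lambda=2$. Shrinking $X_g$ to a triangle gives $M^*(K_{3,3})$. Shrinking $X_c$ to a triad gives $M(K_{3,3})$.

For $X_g$, which is a $K_{2,3}$ inside $K_5\backslash e$, these are read off from the graph. In (a), the only non-empty subsets with $\lambda\le1$ are singletons and at most one series pair. The statements for $X_c$ are dual.

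### 2.2. Parts and types

Let $\Gamma$ be a vector space. A *part* over $\Gamma$ is a family of vectors in a space $L$, together with a linear map $\varphi:\Gamma\to L$. We ignore $L$ beyond the span of the vectors and $\varphi(\Gamma)$. Minors of a part are formed by deleting vectors or factoring them out. The *sum* $P+B$ of two parts over $\Gamma$ is the matroid of all their vectors in

$$(L_P\oplus L_B)/\{(\varphi_P(g),-\varphi_B(g)):g\in\Gamma\}.$$

Every $X\subseteq E$ defines a part over its guts, called the *side* $X$. The sum of the sides $X$ and $E\setminus X$ is $M$, and sums commute with taking minors. A part is *full* if $\varphi$ is injective and its image lies in the span of the vectors. Sides are full.

**Remark 2.3.** The definition of the sum gives two facts.

(a) In $P+B$ we have $\lambda(P)=\dim\Gamma$ if and only if both parts are full.

(b) If $B$ is full, then $L_P$ embeds in the sum, and the guts of $W\subseteq P$ is $\langle W\rangle\cap(\langle P\setminus W\rangle+\varphi_P(\Gamma))$. Thus the side $W$ does not depend on $B$.

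In particular, if a minor contains $F$ and preserves $\lambda(F)$, then it preserves the side of every subset of $F$.

Two parts $P,P'$ over $GF(3)^t$ have the same *type* if, for every part $B$, we have $P+B\in\mathcal C$ exactly when $P'+B\in\mathcal C$. The next lemma is the test set method of [6].

**Lemma 2.4.** *There is a computable non-decreasing bound $\tau(t)$ on the number of types. Types can be compared in polynomial time multiplied by a computable function of $t$.*

**Proof.** Suppose $P+B\notin\mathcal C$ and $P'+B\in\mathcal C$. Take a minor $P_0+B_0\notin\mathcal C$ of $P+B$ with at most 10 elements. Then $P+B_0\notin\mathcal C$ and $P'+B_0\in\mathcal C$. So it suffices to test the parts with at most 10 vectors in $GF(3)^{t+10}$. □

### 2.3. Tangles

A *tangle of order $\theta$* is a family of sets with $\lambda<\theta$, called *small*, such that:

(i) if $\lambda(X)<\theta$, then $X$ or $E\setminus X$ is small;

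(ii) no three small sets cover $E$;

(iii) no set $E\setminus e$ is small.

The definition applies equally to $\kappa_U$. A tangle of order $\theta\ge2$ exists if and only if the branch-width is at least $\theta$ [9,19]. A set with $\lambda<\theta$ is small if it lies in the union of two small sets. Hence all sets with fewer than $\theta$ elements are small.

Let $r(Q)$ be the least value of $\lambda$ on a small superset of $Q$, or $\theta$ if there is none. This is a matroid rank function [9]. From now on, *rank*, *closed* and $\operatorname{cl}$ refer to $r$, and $Q$ is *free* if $r(Q)=|Q|$. A small set $X\supseteq Q$ with $\lambda(X)=r(Q)$ is *tight* for $Q$. By submodularity, the tight sets are closed under union and intersection. The largest is $\operatorname{cl}(Q)$.

A minor $N$ with a tangle of order $\theta'\le\theta$ *inherits* the tangle of $M$ if, whenever $\lambda(X)<\theta'$, the set $X$ is small in $M$ exactly when $X\cap E(N)$ is small in $N$. This relation is transitive and implies $r_N\le r$.

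**Lemma 2.5.** *If $K$ is small, then $M-K$ inherits a tangle of order $\theta-\lambda(K)$. Its rank function $r_K$ satisfies*

$$r(Q\cup K)-\lambda(K)\le r_K(Q)\le r(Q).\tag{3}$$

**Proof.** For $X\subseteq E\setminus K$, both $\lambda(X)$ and $\lambda(X\cup K)$ are at most $\lambda_{M-K}(X)+\lambda(K)$. If $\lambda_{M-K}(X)<\theta-\lambda(K)$, then $X$ and $X\cup K$ are therefore both small or both not small. Declare $X$ small in $M-K$ in the first case. The axioms and (3) follow from the corresponding statements in $M$. □

*Bounded* means at most a computable function of $k$. In Sections 3 and 4, $M$ has a tangle whose order exceeds a sufficiently large computable function of $k$. In Section 3 an absolute constant suffices. None of the bounds on ranks depends on the order, so the order can be chosen last.

## 3. Solutions of size one

We show that, if $M\notin\mathcal C$, then the elements whose deletion or contraction puts $M$ in $\mathcal C$ have rank below 100.

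### 3.1. Reductions

The first lemma is a form of the "titanic set" argument of [19]. Related reductions that preserve tangles appear in [4,10].

**Lemma 3.1.** *Let $P$ be small with $\lambda(P)=t\ge1$. Obtain $N$ by replacing the side $P$ by a full minor $P'$. If $P'$ is not a union of three sets with $\lambda_N<t$, then $N$ inherits a tangle of the same order.*

**Proof.** Let $\lambda_N(X)<\theta$. By Remark 2.3 and submodularity, $\lambda(X\cup P)\le\lambda_N(X)$ if $\lambda_N(X\cap P')\ge t$. Likewise $\lambda(X\setminus P)\le\lambda_N(X)$ if $\lambda_N(P'\setminus X)\ge t$. At least one of these cases occurs.

Declare $X$ small if $X\cup P$ or $X\setminus P$ is small in $M$. When both have $\lambda<\theta$, both are small or neither is. Axiom (i) and inheritance follow.

Suppose three small sets cover $E(N)$. One of them, say $X$, has $\lambda_N(X\cap P')\ge t$. Then $X\cup P$ is small in $M$, and together with the witnesses for the other two sets it covers $E$. This proves (ii). Singletons are small, so (iii) holds. □

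The set $\operatorname{cl}(\emptyset)$ is a direct summand of $M$. After it is removed, the closed sets of rank one partition the ground set. We call them *points*. By the linking theorem, a point can be shrunk to any one of its elements, keeping $\lambda=1$. Lemma 3.1 applies, and its proof shows that ranks of sets of surviving elements do not change.

Shrinking all points gives a *core* of $M$. It is 3-connected and unique up to isomorphism. Apart from $\operatorname{cl}(\emptyset)$, the matroid $M$ arises from its core by 2-sums with the matroids $P^+$. Here $P^+$ consists of a point $P$ and a non-zero vector of its guts.

**Lemma 3.2.** *Let $P$ be small with $\lambda(P)=r(P)=t\in\{1,2\}$. The side $B=E\setminus P$ has a full minor that is a single guts vector if $t=1$, and a triangle in the guts if $t=2$.*

**Proof.** Write $M=M(A)$ with respect to a basis containing a basis of $B$. The columns in $B$ vanish on the rows in $P$. The rows in $B$, restricted to the columns in $P$, span a space of dimension $t$. Colour the non-zero restrictions by their projective classes. If $t=1$, keep one coloured row and remove the rest of $B$.

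Let $t=2$, so there are at most four colours. Consider the bipartite graph of non-zero entries of $A[B]$. If no component contains two colours, then $B$ is a union of four sets with $\lambda\le1$. Each is small because $r(P)=2$. These sets and $P$ can be merged into three small sets covering $E$, a contradiction.

So there is a shortest path $b_0,c_1,b_1,\dots,c_s,b_s$ between rows of different colours. It is induced and its inner rows are uncoloured. Remove the other lines of $B$. The guts is now $\langle b_0,b_s\rangle$. Contracting $c_2,\dots,c_s$ and deleting $b_1,\dots,b_{s-1}$ leaves the triangle $\{b_0,c_1,b_s\}$. □

A small set $P$ with $\lambda(P)=2$ is *thick* if its side has a full minor isomorphic to the side of a half $X$ of $R_{12}$. We regard $X$ as a subset of $P$.

**Lemma 3.3.** *Let $P$ be thick with half $X$. Let $z\in X$, and let $Q\subseteq E\setminus z$ have rank $q<\theta$. One of $M\backslash z$ and $M/z$ inherits a tangle of the same order in which $Q$ has rank $q$.*

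**Proof.** Both minors inherit a tangle, by Remarks 2.2 and 2.3 and Lemma 3.1. Suppose they have small sets $Z_1,Z_2\supseteq Q$, respectively, of connectivity at most $q-1$. Then $Z_1$ and $Z_2\cup z$ are small in $M$. By (2), one of $Z_1\cap Z_2$ and $Z_1\cup Z_2\cup z$ has $\lambda<q$. That set is small and contains $Q$, a contradiction. □

Call a free set $S$ a *witness* for $\mathcal C$ if, for each $y\in S$, one of $M\backslash y$ and $M/y$ lies in $\mathcal C$. Denote that minor by $M-y$. Since $\lambda(S)=|S|$, the set $S$ is independent and coindependent. So we can choose $A$ with $M=M(A)$ and $M-y=M(A-y)$ for all $y\in S$.

**Lemma 3.4.** *Fix $m\ge2$ and the order of the tangle. A smallest matroid $M\notin\mathcal C$ with a witness $S$ of size $m$ is 3-connected.*

**Proof.** The summand $\operatorname{cl}(\emptyset)$ is a minor of each $M-y$, so it lies in $\mathcal C$. By minimality it is empty.

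Suppose a point $P$ has at least two elements. It contains at most one element of $S$. For $y\in S\setminus P$, (3) gives $r_y(P)=1$. By Lemma 3.2, $P^+$ is a minor of $M-y$ and lies in $\mathcal C$. Shrink $P$ to one element, choosing its element of $S$ if it has one. The set $S$ is still a witness. The new matroid is outside $\mathcal C$ because $\mathcal C$ is closed under 2-sums. This contradicts minimality. □

### 3.2. Network matrices

For distinct arcs $a,b$ of a directed tree, let $\sigma(a,b)=+1$ if $b$ lies on the head side of $a$, and $\sigma(a,b)=-1$ otherwise. Geelen and Gerards [8] use this encoding to characterize graphic matroids.

**Theorem 3.5.** *If $M$ has a witness $S$ of size 50 for the graphic matroids, then $M$ is graphic.*

**Proof.** By Lemma 3.4 we may assume that $M=M(A)$ is 3-connected. For $y\in S$, fix a directed tree realizing $A-y$, with function $\sigma_y$.

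We first show that, for any set $Q$ of at most four rows, all but at most eight of the functions $\sigma_y$ are defined on $Q$ and agree there up to a global sign. For each row of $Q$, choose a column that is non-zero in it. Let $Q^+$ consist of $Q$ and these columns. Extend a maximal free subset of $Q^+$ by elements of $S$ to a maximal free subset of $Q^+\cup S$. At least $|S|-8$ elements are added. Let $y,y'$ be two of them.

By (3), the elements of $Q^+$ lie in distinct points of $M-\{y,y'\}$. From each point, select a line that has a non-zero entry in a line outside that point. Select the row of $Q$ when the point contains one. Within one point, all lines with such an entry are of the same kind and are proportional outside the point. Hence the submatrix on the selected lines is a core.

Contracting the unselected arcs of the two trees gives two realizations of this core, and preserves $\sigma_y$ and $\sigma_{y'}$. By Whitney's theorem, the two underlying graphs coincide. Reversing an arc negates its line, and the core is connected. So the two orientations are equal or opposite, and $\sigma_y=\pm\sigma_{y'}$ on $Q$.

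Fix rows $a_0,b_0$. By reversing trees, arrange $\sigma_y(a_0,b_0)=1$ whenever this is defined. Apply the above to $Q=\{a_0,b_0,a,b\}$. All but at most eight elements $y$ give the same values $\sigma_y(a,b)$ and $\sigma_y(b,a)$. Call these values $\sigma(a,b)$ and $\sigma(b,a)$. As $6\cdot8+1<50$, we obtain:

(∗) For any set of at most four rows and any column, some $y\in S$ differs from all these lines and has $\sigma_y=\sigma$ on these rows.

We now build a tree. For $a\in R$ and $s=\pm1$, let $p_{a,s}\in\{\pm1\}^R$ have coordinate $s$ at $a$ and coordinate $\sigma(c,a)$ at each $c\ne a$. Let $a$ be the arc from $p_{a,-1}$ to $p_{a,+1}$. Each arc changes only its own coordinate, so the graph is a forest.

Let $I(a,b)=\{c\ne a,b:\sigma(c,a)\ne\sigma(c,b)\}$. If $I(a,b)$ is empty, then $a$ and $b$ share the vertex $p_{a,\sigma(a,b)}=p_{b,\sigma(b,a)}$. If $c\in I(a,b)$, then $I(a,c)$ and $I(c,b)$ are contained in $I(a,b)\setminus c$. Indeed, this is true in trees and involves four arcs at a time, so (∗) applies. By induction on $|I(a,b)|$, the forest is a tree. Its side function is $\sigma$.

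A column $v$ is a signed path in this tree exactly when three conditions hold:

- among any three arcs of its support, one lies between the other two;
- every arc between two arcs of the support is in the support;
- $A_{av}\sigma(a,b)=-A_{bv}\sigma(b,a)$ for distinct $a,b$ in the support.

Each condition involves at most three rows, so it follows from (∗). Hence $A$ is a network matrix. □

By duality, Theorem 3.5 also holds for cographic matroids.

### 3.3. Totally unimodular matrices

**Theorem 3.6.** *If $M$ has a witness $S$ of size 100 for the regular matroids, then $M$ is regular.*

**Proof.** Let $M$ be a smallest counterexample. It is 3-connected by Lemma 3.4. Its dual is also a smallest counterexample, so the dual of each claim below holds too.

*Claim 1. $M$ has no thick set.*

Suppose $P$ is thick with half $X$, and let $B=E\setminus P$. As $r(P)=2$, there is $z\in X\setminus S$. By Lemma 3.3, we can delete or contract $z$ so that $S$ remains a witness. The result is regular by minimality. By Remark 2.2(b), the side $P$ therefore has a minor $\Delta$ that is a triangle in the guts, with $\Delta+B$ regular.

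Choose $y\in S\setminus\operatorname{cl}(P)$, so that $r_y(P)=2$. Lemma 3.2 in $M-y$ gives a triangle $\Delta'$ in the guts with $P+\Delta'$ regular. Its minor $\Delta+\Delta'$ has no $U_{2,4}$-restriction, so $\Delta=\Delta'$ up to scaling. Thus $M$ is a restriction of the generalized parallel connection of two regular matroids along a triangle. Such a connection is regular, a contradiction.

We need two definitions. Let $y\in S$, and let $P$ be small in $M-y$ with $\lambda_{M-y}(P)=r_y(P)=t\in\{1,2\}$. Call $(y,P)$ a *non-graphic pair* if the side $P$ of $M-y$ has a non-graphic sum with a guts vector when $t=1$, and with every guts triangle when $t=2$. A *non-cographic pair* is a non-graphic pair of $M^*$. In both cases $r(P\cup y)\le3$.

Suppose $t=2$ and $P$ separates the halves of an $R_{12}$-minor of $M-y$. If $X_c\subseteq P$, then $(y,P)$ is non-graphic. Indeed, by Remark 2.2(b), the sum of $X_c$ and a guts triangle either is $M^*(K_{3,3})$ or has a $U_{2,4}$-minor. Dually, if $X_g\subseteq P$, then $(y,P)$ is non-cographic.

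Next, let $F$ be closed with $r(F)\le6$. A minor $N$ is *faithful to $F$* if it contains $F$, inherits a tangle of order at least $\theta-1$, and has $r_N(F)=r(F)$. Then $\lambda_N(F)=\lambda(F)$. Every small set $X$ of $N$ has $\lambda_N(X\cup F)\ge\lambda_N(F)$, and hence

$$\lambda_N(X\cap F)\le\lambda_N(X).\tag{4}$$

For $y\in F\cap S$, inequality (1) gives

$$\lambda_{N-y}(X\cap F)+\lambda_N(X\cup F)\le\lambda_{N-y}(X)+\lambda_N(F),$$

so (4) also holds in $N-y$. Together with Remark 2.3, this shows that subsets of $F$ have the same side and rank in $N$ as in $M$. Likewise, subsets of $F\setminus y$ have the same side and rank in $N-y$ as in $M-y$. In particular, the elements of $F$ lie in distinct points of $N$, so $N$ has a faithful core.

*Claim 2. If $(y,P)$ is a non-graphic pair and $P\cup y\subseteq F$, then no minor faithful to $F$ is graphic.*

For such a minor $N$, the set $P$ keeps its side and rank in $N-y$. Lemma 3.2 gives a non-graphic minor of $N-y$.

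*Claim 3. If $y\in S\setminus F$, then $M-y$ has a graphic or cographic minor faithful to $F$.*

By (3), $M-y$ is faithful. Let $N$ be a smallest faithful minor of it. Then $N$ is 3-connected and regular, and its tangle makes it too large to be $R_{10}$. If it is neither graphic nor cographic, Theorem 2.1 gives a thick set $P$ of $N$ that contains one half $X$ of an $R_{12}$-minor and avoids the other.

If $X\subseteq F$, then by (4) the set $P\cap F$ is thick in $N$. It is then thick in $M$, contrary to Claim 1. So there is $z\in X\setminus F$. Lemma 3.3 gives a smaller faithful minor, a contradiction.

*Claim 4. Suppose $M$ has no non-cographic pair, $y\in S\setminus F$, and $M-y$ is not cographic. Then $M-y$ has a graphic minor faithful to $F$.*

The matroid $M-y$ is connected, and $P^+$ is cographic for each of its points $P$. So its core is not cographic. Let $N$ be a smallest faithful minor of $M-y$ that is 3-connected and not cographic. Suppose $N$ is not graphic. Then it has an $R_{12}$-minor.

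Apply Theorem 2.1 to this minor in $M-y$, and let $P_0$ be the small side of the resulting separation. Since $N$ is 3-connected, $r_y(P_0)=2$. There is no non-cographic pair, so $X_c\subseteq P_0$. The set $P=P_0\cap E(N)$ is thick in $N$. As in Claim 3, deleting or contracting some $z\in X_c\setminus F$ gives a faithful minor $N'$. By Remark 2.2(b), $N'$ has an $M(K_{3,3})$-minor on $X_g\cup T$, where $T\subseteq P\setminus z$ is a triad of that minor.

Suppose a point $W$ of $N'$ contains two elements of $T$. Then $\lambda_{N'}(W\cap P)\ge2$. Submodularity and Remark 2.3 give $\lambda_N(W\cup P)\le1$. This set is small, contradicting $r_N(P)=2$.

Since $M(K_{3,3})$ is 3-connected, a point of $N'$ contains at most one or at least eight of its nine elements. The second case has just been excluded. Hence a faithful core of $N'$ has an $M(K_{3,3})$-minor, contradicting the choice of $N$.

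We now finish the proof. Suppose there are a non-graphic pair $(y_1,P_1)$ and a non-cographic pair $(y_2,P_2)$. For $F=\operatorname{cl}(P_1\cup P_2\cup\{y_1,y_2\})$, Claim 3 contradicts Claim 2 and its dual. So, by duality, we may assume there is no non-cographic pair.

By Theorem 3.5, at most 49 of the matroids $M-y$ are graphic, and at most 49 are cographic. If $(y_1,P_1)$ is a non-graphic pair, take $F=\operatorname{cl}(P_1\cup y_1)$ and $y\in S\setminus F$ with $M-y$ not cographic. Claims 2 and 4 then contradict each other. So there is no pair of either kind.

Choose $y\in S$ with $M-y$ neither graphic nor cographic. For each of its points, $P^+$ is both graphic and cographic. Its core is therefore neither, and has an $R_{12}$-minor. By Theorem 2.1, a small set of $M-y$ with connectivity and rank 2 separates the halves. This gives a pair, the final contradiction. □

## 4. On the union of the minimal solutions

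We return to $M=M(A)$ with a fixed matrix $A$. The first lemma says that removing a few lines outside a set of bounded rank cannot lower the rank of a given set.

**Lemma 4.1.** *Let $Q$ have bounded rank $q$. There is a set $K\supseteq\operatorname{cl}(Q)$ of rank at most $q+q(q+k)^2$ such that $r_Y(Q)=q$ whenever $|Y|\le k$ and $Y\cap K=\emptyset$.*

**Proof.** Put $K_i=\operatorname{cl}(Q\cup X_1\cup Y_1\cup\dots\cup X_i\cup Y_i)$. As long as possible, choose $Y_i$ disjoint from $K_{i-1}$ with $|Y_i|\le k$ and $r_{Y_i}(Q)<q$. Also choose a small set $X_i\supseteq Q$ of $M-Y_i$ with connectivity less than $q$. Then $r(X_i\cup Y_i)<q+k$. It suffices to show that the process stops within $q(q+k)$ steps.

Elements chosen from distinct sets $Y_l$ form a free set. So $X_i$ meets fewer than $q+k$ of the sets $Y_l$, all with $l<i$. Colour the indices greedily with $q+k$ colours, so that $X_i\cap Y_l=\emptyset$ whenever $i$ and $l$ have the same colour. After more than $q(q+k)$ steps, some colour has $q+1$ indices. Renumber them $1,\dots,q+1$.

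Let $X_i'=E\setminus(X_i\cup Y_i)$, $Z_s=X_1\cup\dots\cup X_s$ and $Z_s'=X_1'\cap\dots\cap X_s'$. For $s\ge2$, the sets $Z_{s-1}\cap X_s$ and $Z'_{s-1}\cup X_s'$ partition $E$. The first contains $Q$ and lies in a small set, so its connectivity is at least $q$. By (1),

$$\rho(Z_s,Z_s')\le\rho(Z_{s-1},Z'_{s-1})+(q-1)-q.$$

Hence $\rho(Z_s,Z_s')\le q-s$, which is impossible for $s=q+1$. □

The next lemma adapts the argument on nested separations used by Geelen and Whittle [11].

**Lemma 4.2.** *Let $X_0\subseteq\dots\subseteq X_s$ all have $\lambda=t$, where $s\ge\tau(t)$. For $1\le i\le s$, let $y_i\in X_i\setminus X_{i-1}$. Suppose $M-y_i\in\mathcal C$, and $\lambda_{M-y_i}(W)\ge t$ whenever $X_{i-1}\subseteq W\subseteq X_i\setminus y_i$. Then $M\in\mathcal C$.*

**Proof.** By the linking theorem, $M-y_i$ has a minor on $X_{i-1}\cup(E\setminus X_i)$ in which $\lambda(X_{i-1})=t$. By Remark 2.3, this minor preserves the sides $X_{i-1}$ and $E\setminus X_i$. It thus identifies the guts of $X_{i-1}$ with that of $X_i$. Under this identification, the side $X_{i-1}$ is a minor of the side $X_i$ with the line $y_i$ removed.

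Use these identifications to regard all the sides as parts over $GF(3)^t$. Two of them, $X_i$ and $X_j$ with $i<j$, have the same type. The sum of the sides $X_i$ and $E\setminus X_j$ is a minor of $M-y_j$, so it lies in $\mathcal C$. Therefore $M=X_j+(E\setminus X_j)$ lies in $\mathcal C$. □

**Theorem 4.3.** *If $M\notin\mathcal C$, then some set of bounded rank meets every solution of size at most $k$.*

**Proof.** Let $m=100(\tau(99)+1)$. We try to choose solutions $Y_1,\dots,Y_m$ of size at most $k$. Write $Y_{\le i}=Y_1\cup\dots\cup Y_i$. For disjoint $D,Q\subseteq Y_{\le i-1}$, let $K(D,Q)$ be the set given by Lemma 4.1 for $Q$ in $M-D$. By (3), the union of these sets has bounded rank in $M$. If it meets every solution of size at most $k$, we are done. Otherwise choose $Y_i$ disjoint from it.

Suppose all $m$ choices succeed. The sets $Y_i$ are pairwise disjoint. For disjoint $D\subseteq Y_{\le m}$ and $Q\subseteq Y_{\le i}$, remove $D\cap Y_{i+1},\dots,D\cap Y_m$ in turn. Lemma 4.1 gives

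$$r_D(Q)=r_{D\cap Y_{\le i}}(Q).\tag{5}$$

Now let $D\subseteq Y_{\le m}$ be maximal with $M-D\notin\mathcal C$. Since $Y_i$ is a solution, there is $y_i\in Y_i\setminus D$. By maximality, $M-D-y_i\in\mathcal C$. Put $Q_i=\{y_1,\dots,y_i\}$. Theorems 3.5 and 3.6 give $r_D(Q_m)\le99$. So $r_D(Q_i)$ has a constant value $t$ on some $\tau(99)+1$ consecutive indices.

For these indices, let $X_i$ be the smallest tight set for $Q_i$ in $M-D$. Consider two consecutive ones, $i-1$ and $i$. The set $X_i$ is tight for $Q_{i-1}$, so $X_{i-1}\subseteq X_i$.

The closure of $Q_{i-1}$ in $M-(D\cap Y_{\le i-1})$ avoids $Y_i,\dots,Y_m$. By (5), it is tight for $Q_{i-1}$ in $M-D$. It therefore contains $X_{i-1}$, and so $y_i\in X_i\setminus X_{i-1}$.

Finally, (5) gives $r_{D\cup y_i}(Q_{i-1})=t$. Hence every set between $X_{i-1}$ and $X_i\setminus y_i$ has connectivity at least $t$ in $M-D-y_i$. Lemma 4.2 yields $M-D\in\mathcal C$, a contradiction. □

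**Theorem 4.4.** *There are computable functions $c(k)<\theta(k)$ such that $r(U_k(A))\le c(k)$ in every tangle of $M(A)$ of order at least $\theta(k)$.*

**Proof.** We use induction on $k$. If $k=0$ or $M\in\mathcal C$, then $U_k(A)$ is empty. Otherwise, let $K$ be the closure of the set from Theorem 4.3, so that $\lambda(K)$ is bounded.

Classify the sets $D\subseteq K$ with $1\le|D|\le k$ by the type of the side $K$ with the lines $D$ removed. Let $\mathcal D$ contain one set from each class. By Lemma 2.4, $|\mathcal D|$ is bounded.

Let $Y$ be a minimal solution of size at most $k$, and let $D\in\mathcal D$ represent $Y\cap K$. For $Y'\subseteq E\setminus K$, the set $D\cup Y'$ is a solution exactly when $(Y\cap K)\cup Y'$ is. So $Y\setminus K$ is a minimal solution of $A-D$, of size at most $k-1$. Hence

$$U_k(A)\subseteq K\cup\bigcup_{D\in\mathcal D}U_{k-1}(A-D).$$

The right-hand side has bounded rank by induction and (3). □

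**Proof of Theorem 1.3.** Let $U=U_k(A)$. If $w_A(U)\ge\theta(k)$, then $\kappa_U$ has a tangle of order $\theta(k)$. The sets $Z$ with $\lambda(Z)<\theta(k)$ and $Z\cap U$ small form a tangle of $M(A)$. None of them contains $U$, contrary to Theorem 4.4.

In the situation of the second statement, every line lies in a solution of size $k+1$, and these solutions are minimal. So $U_{k+1}(A)=E$. □

## 5. An exact algorithm

The algorithm has two components: a search inside a given set of bounded width, and a procedure that builds such sets. We use three immediate properties of $w_A(U)$. It does not increase when $U$ shrinks. It does not increase when lines are removed from $A$. It increases by at most one when a line is added to $A$ and $U$ is kept.

### 5.1. Searching a set of bounded width

The following marking step is familiar from cut problems [5].

**Lemma 5.1.** *Given a $\{-1,0,+1\}$-matrix $A$, integers $k,w$ and a set $U$ with $w_A(U)\le w$, we can find a solution $Y\subseteq U$ of size at most $k$, or decide that there is none. The time is a polynomial multiplied by a computable function of $k$ and $w$.*

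**Proof.** Assume $k\ge1$, and let $q=k^2\tau(3w+1)$. If $|U|\le2q$, try all subsets.

Otherwise, run the algorithm of Oum and Seymour [17] on $\kappa_U$, which is evaluated by submodular minimization. Within the stated time, it gives a branch decomposition of width at most $3w+1$. Root the tree at a leaf, and take a minimal subtree with more than $q$ leaves. Its leaf set $X$ has $q<|X|\le2q$. Compute $Z$ with $Z\cap U=X$ and $\lambda(Z)\le3w+1$.

Classify the sets $D\subseteq X$ with $1\le|D|\le k$ by their size and by the type of the side $Z$ with the lines $D$ removed. Mark the elements of one set from each class. At most $q$ elements are marked.

In a solution $Y\subseteq U$ of size at most $k$, a non-empty $Y\cap X$ can be replaced by the marked set of its class. So an unmarked element of $X$ can be dropped from $U$, with the matrix unchanged. Repeat until $|U|\le2q$. □

### 5.2. Building the sets

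**Proof of Theorem 1.1.** Both classes are closed under duplicating lines. Replace each line of cost $\gamma$ by $\min\{\gamma,k+1\}$ copies. A minimal solution takes all copies of a line or none, so we may assume unit costs.

An entry outside $\{-1,0,+1\}$ forces the removal of its row or its column. Branching on such entries gives at most $2^k$ instances. So we may assume that $A$ is a $\{-1,0,+1\}$-matrix.

Let $d(Z)$ be the least size of a solution of $A[Z]$. Then $d(Z)\le d(Z\cup e)\le d(Z)+1$. At stage $j=0,\dots,k$, we have a set $Z_j$ with $d(Z_j)=j$ such that $A[Z_j]$ has branch-width at most $w_j$. We start with $Z_0=\emptyset$ and $w_0=0$, and put $w_{j+1}=w_j+\theta(j+1)$.

*Testing whether $d(Z)=j$ for $Z\supseteq Z_j$.* For $j=0$ this is a membership test, so let $j\ge1$. For $Z'\supseteq Z_j$, let $U(Z')$ be the union of the solutions of $A[Z']$ of size $j$. Since $d(Z_j)=j$, each such solution lies in $Z_j$ and is minimal. Therefore

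$$U(Z'\cup e)\subseteq U(Z')\subseteq U_j(A[Z']).$$

Suppose we know a superset $U^+$ of $U(Z')$ that has bounded width in $A[Z']$. An element $u\in U^+$ lies in $U(Z')$ exactly when $A[Z']-u$ has a solution of size at most $j-1$ inside $U^+\setminus u$. So Lemma 5.1 computes $U(Z')$.

Start with $Z'=U^+=Z_j$, and add the lines of $Z\setminus Z_j$ one at a time. When $e$ is added, take $U^+=U(Z')$. By Theorem 1.3, its width in $A[Z'\cup e]$ is at most $\theta(j)$. At the end we know $U(Z)$. One more application of Lemma 5.1 decides whether $d(Z)=j$, and finds a solution if so.

*Passing to the next stage.* If $d(E)=j$, return the solution found. Otherwise, if $j=k$, report that there is no solution of size at most $k$. In the remaining case, remove lines greedily from $E$ to obtain a minimal set $Z_{j+1}\supseteq Z_j$ with $d(Z_{j+1})>j$. This takes at most $|E|$ tests.

Each $e\in Z_{j+1}\setminus Z_j$ satisfies $d(Z_{j+1}\setminus e)=j$. Hence $d(Z_{j+1})=j+1$, and $e$ lies in a minimum solution of $A[Z_{j+1}]$.

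It remains to bound the branch-width of $A[Z_{j+1}]$. If it exceeded $w_{j+1}$, there would be a tangle of order greater than $w_j+\theta(j+1)$. By Theorem 4.4, the set $K=\operatorname{cl}(Z_{j+1}\setminus Z_j)$ would be small, with $\lambda(K)<\theta(j+1)$. By Lemma 2.5, $A[Z_{j+1}]-K$ would have a tangle of order greater than $w_j+1$. This is impossible for a submatrix of $A[Z_j]$.

In total, each instance needs $O((k+1)|E|^3)$ membership tests and applications of Lemma 5.1, all with bounded parameters. □

**Proof of Corollary 1.2.** Apply Theorem 1.1 for $k=0,1,\dots$, with cost 1 on columns and $k+1$ on rows, until a solution $Y$ is found. The rest is standard (compare [2]). Require integrality only for the variables in $Y$. Once these take integer values, the remaining system is TU with an integral right-hand side. So the mixed program has the same optimal value as the integer program, and linear programming gives an integral optimum from a mixed one. Lenstra's algorithm [15] solves the mixed program in fixed-parameter time in $|Y|$. □

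## 6. Concluding remarks

Exact extraction of an embedded submatrix, previously known to be fixed-parameter tractable for reflected networks, remains so for all network matrices and for all TU matrices. Our function $f$ is far too large for computation, so the result does not replace branch-and-cut methods such as that of [7]. It would be useful to know whether a running time of $2^{O(k)}L^{O(1)}$ is possible.

Our theorems also take the entries of the matrix as given. Practical extraction procedures first rescale rows and columns by arbitrary non-zero factors [12,13]. We leave open whether the scaling and the removed lines can be optimized together in fixed-parameter time.

## References

[1] Aprile M, Fiorini S, Joret G, Kober S, Seweryn MT, Weltge S, Yuditsky Y. Integer programs with nearly totally unimodular matrices: the cographic case. In: Proceedings of SODA; 2025. p. 2301–12.

[2] Bader J, Hildebrand R, Weismantel R, Zenklusen R. Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. Mathematical Programming 2018;169:565–84.

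[3] Bartholdi JJ. A good submatrix is hard to find. Operations Research Letters 1982;1:190–3.

[4] Brettell N, Jowett S, Oxley J, Semple C, Whittle G. What is a 4-connected matroid? arXiv:2310.08832.

[5] Chitnis R, Cygan M, Hajiaghayi M, Pilipczuk M, Pilipczuk M. Designing FPT algorithms for cut problems using randomized contractions. SIAM Journal on Computing 2016;45:1171–229.

[6] Fellows MR, Langston MA. An analogue of the Myhill–Nerode theorem and its use in computing finite-basis characterizations. In: Proceedings of FOCS; 1989. p. 520–5.

[7] Figueiredo RMV, Labbé M, de Souza CC. An exact approach to the problem of extracting an embedded network matrix. Computers & Operations Research 2011;38:1483–92.

[8] Geelen J, Gerards B. Characterizing graphic matroids by a system of linear equations. Journal of Combinatorial Theory B 2013;103:642–6.

[9] Geelen J, Gerards B, Robertson N, Whittle G. Obstructions to branch-decomposition of matroids. Journal of Combinatorial Theory B 2006;96:560–70.

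[10] Geelen J, van Zwam SHM. Matroid 3-connectivity and branch width. arXiv:1107.3914.

[11] Geelen J, Whittle G. Branch-width and Rota's conjecture. Journal of Combinatorial Theory B 2002;86:315–30.

[12] Gülpinar N, Gutin G, Mitra G, Zverovitch A. Extracting pure network submatrices in linear programs using signed graphs. Discrete Applied Mathematics 2004;137:359–72.

[13] Gutin G, Karapetyan D, Razgon I. Fixed-parameter algorithms in analysis of heuristics for extracting networks in linear programs. In: Proceedings of IWPEC; 2009. arXiv:0906.1359.

[14] van der Hulst R, Walter M. A row-wise algorithm for graph realization. arXiv:2408.12869.

[15] Lenstra HW. Integer programming with a fixed number of variables. Mathematics of Operations Research 1983;8:538–48.

[16] Marx D, O'Sullivan B, Razgon I. Finding small separators in linear time via treewidth reduction. ACM Transactions on Algorithms 2013;9(4):30.

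[17] Oum S, Seymour P. Approximating clique-width and branch-width. Journal of Combinatorial Theory B 2006;96:514–28.

[18] Oxley J. Matroid theory. 2nd ed. Oxford University Press; 2011.

[19] Robertson N, Seymour PD. Graph minors X. Obstructions to tree-decomposition. Journal of Combinatorial Theory B 1991;52:153–90.

[20] Schrijver A. Theory of linear and integer programming. Wiley; 1986.

[21] Seymour PD. Decomposition of regular matroids. Journal of Combinatorial Theory B 1980;28:305–59.

[22] Truemper K. Matroid decomposition. Revised ed. Leibniz; 1998.
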